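# When Can a Particle Trust a Stored Simulation? Sharp Dimension Thresholds for the Effective Sample Size Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Stein variational gradient descent (MC-SVGD) stores batches of $m$ simulations and reuses a batch whenever its effective sample size (ESS) is at least $\rho m$. The stored draws both move the particles and decide whether they are still adequate. We ask whether the particles can overfit the draws without the test noticing. For exponential families with $d$ parameters, the answer changes exactly at $\rho m=d$. If $\rho m\le d$, the test accepts an entire half-line of parameters. If $\rho m$ exceeds $d$ by any fixed factor and the Fisher information is locally nearly constant, all accepted score estimates are simultaneously accurate to order $\sqrt{d/m}$, the order for fresh simulation. A test based on the population ESS would need $\exp(c\sqrt d)$ draws for this. In the Gaussian model we find a second sharp threshold, given by the capacity of the perceptron, beyond which a particle can drift to infinity while passing every test. Finally, a logarithmic number of held-out draws restores the guarantee for all $m$ and $d$.

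## 1 Introduction

The Potts model, Conway–Maxwell–Poisson regression and exponential random graph models have likelihoods $f(x|\theta)=\exp\{\theta^\top S(x)-A(\theta)\}$, $\theta\in\mathbb R^d$, in which $A$ cannot be evaluated. The posterior score involves $\nabla A(\theta)$, which must be estimated by simulating from the model. Since simulation is expensive, draws made at one parameter are commonly reweighted for use at another (Geyer and Thompson, 1992). Tan and Friel (2020) decide when to simulate again by monitoring the ESS of the weights. The MC-SVGD algorithm of Lee et al. (2024) combines this rule with the particle method of Liu and Wang (2016).

Existing theory does not cover this reuse. The $\mathcal O(m^{-1/2})$ error bound of Lee et al. (2024, Lemma S1) assumes draws generated at the current particle. The finite-particle rates of Banerjee et al. (2025) and Liu et al. (2026) assume exact scores. Agapiou et al. (2017) and Chatterjee and Diaconis (2018) determine the cost of importance sampling for a target fixed before the draws are made. Even in that setting, diagnostics based on the empirical variance of the weights can mislead (Chatterjee and Diaconis, 2018; Elvira et al., 2022). Guarantees over many parameters are asymptotic (Geyer, 1994) or involve envelopes of the likelihood (Habeck et al., 2020), and they make no use of the test. Zimmermann et al. (2024), who use an ESS trust region in variational inference, observe a bias and suggest overfitting to the stored draws as its cause. We know of no analysis of what the test guarantees at parameters that depend on those draws.

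We give such an analysis. Theorem 1 shows that the test certifies nothing when its threshold is at most $d$, and that it certifies the optimal error order as soon as the threshold exceeds $d$ by a fixed factor. A uniform law of large numbers over a fixed neighborhood cannot give this result, because it requires exponentially many draws (Proposition 1). Theorem 2 determines when the dynamics can exploit the blind directions of the test. Theorem 3 shows that a small modification removes the dimension restriction.

Section 2 fixes notation and recalls the algorithm. Section 3 states the results, Section 4 examines them for specific models, and Section 5 lists what remains open. All proofs are in the supplementary material.

## 2 Background

### 2.1 Notation

We assume that $A$ is finite on $\mathbb R^d$ and that the Fisher information $I(\theta)=\nabla^2A(\theta)$ is positive definite. An *entry* consists of an *anchor* $\psi$ and independent draws $y_1,\dots,y_m\sim f(\cdot|\psi)$. We standardize at the anchor:
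$$u=I(\psi)^{1/2}(\theta-\psi),\qquad z_k=I(\psi)^{-1/2}\{S(y_k)-\nabla A(\psi)\},\qquad \Lambda(u)=\log \mathbb E\,e^{u\cdot z_1}.$$
The self-normalized weights, the ESS and the error are
$$w_k(u)=\frac{e^{u\cdot z_k}}{\sum_l e^{u\cdot z_l}},\qquad \mathrm{ESS}(u)=\frac1{\sum_k w_k(u)^2},\qquad \mathrm{err}(u)=\Big|\sum_k w_k(u)z_k-\nabla\Lambda(u)\Big|,$$
where $|\cdot|$ is the Euclidean norm. Thus $\mathrm{err}(u)$ is the error of the estimated posterior score at $\theta$, in the norm defined by $I(\psi)^{-1}$. Fresh simulation corresponds to $u=0$, where $\mathbb E\,\mathrm{err}(0)^2=d/m$.

We write $\mathbf Z$ for the $m\times d$ matrix with rows $z_k$. The *Gaussian model* is $f(\cdot|\theta)=N(\theta,I_d)$, for which $z_k\sim N(0,I_d)$ and $\nabla\Lambda(u)=u$.

### 2.2 Reuse of Simulations in MC-SVGD

MC-SVGD starts with one entry, anchored at the posterior mode, and updates $n$ particles for $T$ iterations. At each iteration every particle consults the entry with the nearest anchor. If the particle lies in that entry's *acceptance region*
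$$\mathcal A=\{u:\mathrm{ESS}(u)\ge\rho m\},$$
then $\nabla A(\theta)$ is estimated by $\sum_k w_k(u)S(y_k)$. Otherwise a new entry is created at the particle and its sample mean is used. With the resulting score estimates $\hat s_j$ and a radial basis kernel $k$, the update is
$$\theta_i\leftarrow\theta_i+\frac\epsilon n\sum_{j=1}^n\{k(\theta_j,\theta_i)\hat s_j+\nabla_{\theta_j}k(\theta_j,\theta_i)\}.$$
For $n=1$ this is gradient ascent, which Lee et al. (2024) suggest for locating the mode. They recommend $m\ge50$ and $\rho=2/3$, and also use the value $\rho=1/3$ of Tan and Friel (2020).

## 3 The ESS Test under Adaptive Reuse

### 3.1 What the Test Certifies

Some condition on the model is necessary. If $S(y)$ is Bernoulli with success probability far below $1/m$, all draws coincide with high probability, and then the ESS equals $m$ everywhere. We use the following local condition.

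**Assumption 1** (Stable Fisher information). For some $\kappa\ge1$ and $R\ge1$,
$$\kappa^{-1}I_d\preceq\nabla^2\Lambda(u)\preceq\kappa I_d\qquad\text{for all }|u|\le R.$$

We need $R$ of order $\sqrt d$, which is the radius of the bulk of an approximately normal posterior. The Gaussian model has $\kappa=1$ for every $R$.

Because the particles depend on the draws, we bound the error over all of $\mathcal A$. The proof uses the test twice. It confines $u$ to a ball whose radius does not depend on $d$ (Lemmas S3 and S4). Inside that ball, it limits the influence of the few draws with which $u$ is abnormally aligned (Lemma S5).

**Theorem 1** (Threshold at the dimension). *Fix $\rho\in(0,1)$ and $\kappa\ge1$. For $\delta\in(0,1)$ let $D=d+\log(4/\delta)$. There are positive constants $C_0,R_0,C,c$, depending only on $(\rho,\kappa)$, for which the following hold.*

*(a) If $\rho m\le d$, then for every model and every realization of the draws, $\mathcal A$ contains a half-line starting at $0$. If also Assumption 1 holds with $R\ge\sqrt D$, then with probability at least $1-\delta$,*
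$$\sup_{u\in\mathcal A}\mathrm{err}(u)\ge R/\kappa-C\sqrt{D/m}.$$

*(b) If $m\ge C_0d$ and Assumption 1 holds with $R\ge\max(R_0,\sqrt D)$, then with probability at least $1-\delta-2e^{-cm}$,*
$$\sup_{u\in\mathcal A}\mathrm{err}(u)\le C\sqrt{D/m}.$$

*(c) For every $\xi\in(0,1)$ there is $\kappa_0>1$ such that, if $\kappa\le\kappa_0$, the condition $m\ge C_0d$ in (b) can be replaced by $d\le(1-\xi)\rho m$. In this case $\kappa_0,R_0,C,c$ depend only on $(\rho,\xi)$.*

In the Gaussian model, the worst accepted error is therefore infinite for $d\ge\rho m$ and of order $\sqrt{d/m}$ for $d\le(1-\xi)\rho m$. This order cannot be improved, since $0\in\mathcal A$. When $m\le d$, the weights are exactly uniform on a whole line, so no other diagnostic computed from the weights can help.

The guarantee does not come from rejecting almost everything. A fixed $u$ with $\kappa|u|^2\le\frac12\log(1/\rho)$ and $4|u|\le R$ has *population ESS* $m\exp\{2\Lambda(u)-\Lambda(2u)\}\ge\sqrt\rho\,m$. By Chebyshev's inequality it is accepted with probability $1-\mathcal O(1/m)$, uniformly in $d$.

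For a complete run, put $D_*=d+\log\{8(nT+1)/\delta\}$. Call an anchor *regular* if it satisfies Assumption 1 with $R\ge\max(R_0,\sqrt{D_*})$.

**Corollary 1** (Score error of MC-SVGD with reuse). *Let $m,d,\kappa$ be as in Theorem 1(b) or (c). With probability at least $1-\delta-2(nT+1)e^{-cm}$, every score that MC-SVGD computes from a regular anchor has error at most $C\sqrt{D_*/m}$.*

This holds for any kernel, step sizes and rule for choosing the entry. If all anchors are regular and $|k|\le1$, each update direction is uniformly within $C\max_\psi\|I(\psi)\|^{1/2}\sqrt{D_*/m}$ of the direction given by exact scores. This is the one-step $m^{-1/2}$ bound of Lee et al. (2024), now for reused draws.

The empirical ESS is usually regarded as a noisy substitute for the population ESS. Under reuse it is the better of the two. In the Gaussian model the population test accepts the ball of radius $\sqrt{\log(1/\rho)}$, and no fixed ball is safe.

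**Proposition 1** (Failure of fixed trust regions). *Consider the Gaussian model and fix $r>0$. If $d\to\infty$ and $\log m\le r\sqrt d/2$, then $\sup_{|u|\le r}\mathrm{err}(u)\ge\sqrt d/2$ with probability tending to one.*

### 3.2 When a Particle Escapes

Theorem 1(a) produces a blind direction, but a particle need not follow it. To study this, take the Gaussian model with a flat prior and observation $x=0$. The posterior is $N(0,I_d)$ and the initial anchor is $0$. Until its first rejection, a single particle obeys
$$u_{t+1}=u_t-\epsilon\nabla F(u_t),\qquad F(u)=\log\sum_ke^{u\cdot z_k}.\tag{1}$$
We say that it *escapes* if every $u_t$ lies in $\mathcal A$ and $|u_t|\to\infty$. An escaping particle never asks for another simulation.

It is known that a Monte Carlo likelihood has no maximizer when the observation lies outside the convex hull of the draws (Geyer and Thompson, 1992; Hummel et al., 2012). The issue here is whether the test detects the resulting drift. Iteration (1) approaches the maximum-margin direction, and its weights approach the dual solution of the margin problem (Soudry et al., 2018; Ji and Telgarsky, 2021). We compute the ESS of that solution.

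For $G\sim N(0,1)$ let $M_j(b)=\mathbb E(G+b)_+^j$. On $b\ge0$, the ratio $M_1^2/M_2$ increases from $1/\pi$ to $1$. Let $b_\rho$ solve $M_1(b)^2/M_2(b)=\rho$, with $b_\rho=0$ if $\rho\le1/\pi$, and define
$$\gamma_c(\rho)=M_2(b_\rho).$$

**Theorem 2** (Escape threshold). *Let $m\to\infty$ with $d/m\to\gamma\in(0,\infty)$, and let $0<\epsilon\le1/(2d)$. Each statement below holds with probability tending to one.*

*(a) If $\gamma<\gamma_c(\rho)$, the particle does not escape from any starting point.*

*(b) If $\gamma>\gamma_c(\rho)$, it escapes at linear speed from every point of a nonempty open set. This set lies within a distance of the mode that depends only on $(\gamma,\rho)$.*

*(c) If $\gamma>(1+\sqrt\rho)/(1-\sqrt\rho)$, it escapes at linear speed from the mode itself.*

The relation $M_2(b)=d/m$ is Gardner's (1988) capacity formula for a perceptron with margin $b$. Numerically, $\gamma_c(1/3)\approx0.54$ and $\gamma_c(2/3)\approx2.47$.

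Escape is not special to Gaussian draws. In any exponential family with a flat prior and a small step size, a particle started at the anchor escapes whenever the Gram matrix of the vectors $S(y_k)-S(x)$ has condition number at most $1/\rho$. This is shown after Lemma S6.

### 3.3 A Test That Works in Every Dimension

Only the confinement step in the proof of Theorem 1 needs $m$ to be large relative to $d$. It can be delegated to draws that do not steer the particles. Give each entry $m'$ further *validation draws* from $f(\cdot|\psi)$, and denote their ESS by $\mathrm{ESS}'$.

**Algorithm 1** (Score estimate with a held-out test). For each particle $\theta$ in turn:

1. Find the nearest entry, and compute $\mathrm{ESS}$ and $\mathrm{ESS}'$ at $\theta$.
2. If $\mathrm{ESS}\ge\rho m$ and $\mathrm{ESS}'\ge\rho m'$, return the estimate based on the $m$ original draws.
3. If $\mathrm{ESS}'<\rho m'$, replace the validation draws of that entry by fresh ones.
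4. Create an entry at $\theta$, with $m+m'$ fresh draws, and return the estimate based on the first $m$.

A rejection now costs at most $m+2m'$ simulations. Because of step 3, a validation batch reveals nothing except the time of its first failure. This device comes from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015).

**Theorem 3** (Held-out test). *There are constants $r,R_0,C$, depending only on $(\rho,\kappa)$, with the following property. Let $d,m\ge1$ be arbitrary, let $m'\ge C\log(2nT/\delta)$, and run MC-SVGD with Algorithm 1. With probability at least $1-\delta$, every score computed from a regular anchor has $|u|\le r$ and $\mathrm{err}(u)\le C\sqrt{D_*/m}$.*

In the setting of Theorem 2(c), the update then reads $\theta\leftarrow(1-\epsilon)\theta+\epsilon e$ with $|e|\le C\sqrt{D_*/m}$. The particle stays within $C\sqrt{D_*/m}$ of the mode for all $T$ iterations.

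## 4 Applications

Table 1 evaluates the thresholds at $m=50$. The three examples of Lee et al. (2024) have $d=1,3,10$, and all satisfy $d<\rho m$. Their discussion mentions network models with $d\ge1000$ and identifies the number of particles as the obstacle. The ESS test is a separate obstacle, which arises at much lower dimension.

| $\rho$ | Blind half-line | Escaping starts exist | Escape from the mode guaranteed |
|---|---|---|---|
| $1/3$ | $d\ge17$ | $d>27$ | $d>187$ |
| $2/3$ | $d\ge34$ | $d>123$ | $d>495$ |

*Table 1: Thresholds for $m=50$. The half-line column holds exactly for every model. The last two columns are the asymptotic Gaussian formulas of Theorem 2, rounded.*

### 4.1 A Conway–Maxwell–Poisson Regression Model

With known dispersion $\nu>0$ and covariates $x_i$, we have $A(\theta)=\sum_ia(x_i^\top\theta)$, where $a(t)=\log\sum_{j\ge0}e^{\nu jt}/(j!)^\nu$. Hence $I(\theta)=\sum_ia''(x_i^\top\theta)x_ix_i^\top$.

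Suppose that $|x_i^\top\psi|\le K$ for all $i$, and that $\ell=\max_i|I(\psi)^{-1/2}x_i|\le1/R$. For $|u|\le R$, each linear predictor moves by at most $R\ell$. Assumption 1 thus holds with $\kappa=\exp(C_KR\ell)$, where $C_K$ is the Lipschitz constant of $\log a''$ on $[-K-1,K+1]$. The sharp threshold applies once $R\ell$ is small.

### 4.2 An Ising Network Model

Suppose that $N$ independent respondents each contribute a statistic in $\{0,1\}^d$, and that $I(\psi)\succeq N\lambda I_d$. For $|u|\le R$, each probability for one respondent changes by a factor of at most $\exp\{R\sqrt{d/(N\lambda)}\}$. A variance is a minimum of expected squares, so it changes by at most the same factor. Assumption 1 holds with this factor as $\kappa$, and the sharp threshold applies when $N\lambda\gg dD$.

### 4.3 Potts and Exponential Random Graph Models

Theorem 1(a) gives a blind half-line for these models without any condition. For the positive results, let $N$ denote the system size. If $I(\psi)\succeq cNI_d$ and $I(\cdot)$ is $CN$-Lipschitz on a fixed neighborhood of $\psi$, then $\kappa=1+\mathcal O(R/\sqrt N)$. We do not verify these two bounds here, and they should not be expected at a phase transition.

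## 5 Discussion

The ESS threshold is normally chosen as a fraction of the batch size. When the draws steer the parameter, it must also be compared with the dimension. For models with stable Fisher information, a threshold sufficiently above $d$ makes reuse as accurate as fresh simulation up to a constant. For smaller batches, held-out draws give the same guarantee.

Several questions remain. Our constants are not optimized and grow quickly as $\xi\to0$, so Theorem 1 does not numerically certify a choice such as $m=50$. We assume independent draws, and we do not bound the number of rejections. Theorem 2 concerns one particle, and we have not determined whether escape from the mode itself begins at $\gamma_c(\rho)$.

# Supplementary Material

## A Theoretical Results

Constants $C,c$ may change between lines. They never depend on $d$, $m$ or $\delta$. We write $P_m$ for the average over $z_1,\dots,z_m$, and $P$ for expectation over a generic draw $z$. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, Assumption 1 gives
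$$|u|^2/(2\kappa)\le\Lambda(u)\le\kappa|u|^2/2\qquad(|u|\le R).\tag{S1}$$

### A.1 Two Preliminary Bounds

**Lemma S1** (ESS along a ray). *For a unit vector $v$, the function $t\mapsto\mathrm{ESS}(tv)$ is nonincreasing on $[0,\infty)$. Its limit is the number of indices that maximize $v\cdot z_k$.*

*Moreover, suppose that at most $j_1$ of the values $v\cdot z_k$ exceed $a$, and at least $j_2>0$ of them are at least $a+\eta$. Then for $r>0$,*
$$\sqrt{\mathrm{ESS}(rv)}\le\sqrt{j_1}+me^{-r\eta}/\sqrt{j_2}.\tag{S2}$$

*Proof.* The function $h(t)=\log\sum_ke^{tv\cdot z_k}$ is convex, and $\log\mathrm{ESS}(tv)=2h(t)-h(2t)$. Its derivative is $2\{h'(t)-h'(2t)\}\le0$. As $t\to\infty$, the weights become uniform on the maximizers.

Let $Q=(\sum_ke^{2rv\cdot z_k})^{1/2}$, so that $Q\ge\sqrt{j_2}\,e^{r(a+\eta)}$. By Cauchy–Schwarz, $\sum_ke^{rv\cdot z_k}\le\sqrt{j_1}\,Q+me^{ra}$. Divide by $Q$. ∎

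**Lemma S2** (Sums over subsets). *Suppose Assumption 1 holds. Fix $D\ge d$, $1\le j\le m$ and $0<\lambda\le R$, and put $H_j=D+j\log(em/j)$. Each bound below holds with probability at least $1-e^{d-D}$, simultaneously for all unit $v$ and all index sets $J$ of size $j$. The second requires $R\ge\sqrt D$.*
$$\sum_{k\in J}|v\cdot z_k|\le\kappa\lambda j+4H_j/\lambda,\tag{S3}$$
$$\Big\{\sum_{k\in J}(v\cdot z_k)^2\Big\}^{1/2}\le\kappa\sqrt D+8H_j/\sqrt D.\tag{S4}$$

*Proof.* Fix $J$, signs $\sigma_k$, and $v$ in a $1/2$-net of the sphere. By (S1) and Chernoff's bound, $\sum_{k\in J}\sigma_kv\cdot z_k$ exceeds $\kappa\lambda j/2+2H_j/\lambda$ with probability at most $e^{-2H_j}$. There are at most $(em/j)^j2^j5^d$ choices. A union bound gives (S3), since passing from the net to the sphere costs a factor of two.

For (S4), take $a$ and $v$ in $1/4$-nets of the unit spheres of $\mathbb R^J$ and $\mathbb R^d$. Chernoff's bound with parameter $\sqrt D$ shows that $\sum_{k\in J}a_kv\cdot z_k$ exceeds $\kappa\sqrt D/2+4H_j/\sqrt D$ with probability at most $e^{-4H_j}$. There are at most $(em/j)^j9^{j+d}$ choices, and the nets again cost a factor of two. ∎

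### A.2 Confinement of the Acceptance Region

**Lemma S3** (Confinement). *There are $r,R_0,C_0,c$, depending only on $(\rho,\kappa)$, such that the following hold under Assumption 1 with $R\ge R_0$.*

*(i) A fixed $u$ with $|u|\ge r$ lies in $\mathcal A$ with probability at most $2e^{-cm}$.*

*(ii) If $m\ge C_0d$, then $\mathcal A\subset\{|u|<r\}$ with probability at least $1-2e^{-cm}$.*

*Proof.* Let $a=\sqrt{8/\rho}$, $t=2\kappa(a+2)$ and $R_0=2t$. For unit $v$, Chebyshev's inequality gives $\mathbb P(v\cdot z>a)\le\rho/8$. By (S1),
$$Pe^{tv\cdot z}\ge e^{t(a+2)}\ge2e^{t(a+1)},\qquad Pe^{2tv\cdot z}\le e^{2\kappa t^2}.$$
The Paley–Zygmund inequality now gives $\mathbb P(v\cdot z\ge a+1)\ge p_0:=e^{-2\kappa t^2}/4$.

Suppose the empirical frequencies of these two half-spaces are within $\min(\rho/8,p_0/2)$ of their probabilities. Then (S2) applies with $j_1=\rho m/4$, $j_2=p_0m/2$ and $\eta=1$. Choose $r$ with $e^{-r}\sqrt{2/p_0}<\sqrt\rho/2$. Then $\mathrm{ESS}(rv)<\rho m$, and by Lemma S1 the rest of the ray is rejected too.

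Hoeffding's inequality for fixed $v$ proves (i). For (ii), half-spaces have Vapnik–Chervonenkis dimension $d+1$, so their largest frequency deviation has mean at most $C\sqrt{d/m}$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, it exceeds its mean by $s$ with probability at most $e^{-2ms^2}$. ∎

To reach the exact threshold, we show that a thin slab cannot contain many more than $d$ draws.

**Lemma S4** (Confinement up to the threshold). *For $\rho,\xi\in(0,1)$ there are $\kappa_0>1$ and $r$ with the following property. If Assumption 1 holds with $\kappa\le\kappa_0$, and $d\le(1-\xi)\rho m$, then $\mathcal A\subset\{|u|<r\}$ with probability at least $1-2e^{-m}$.*

*Proof.* Put $\tau=\rho m$ and $a_0=56/(\xi\rho)$. A number $\eta\in(0,1)$, depending only on $(\rho,\xi)$, will be fixed below.

Choose $\kappa_0\in(1,2]$ so that every variable whose log moment generating function lies between $t^2/(2\kappa_0)$ and $\kappa_0t^2/2$ on $[-1,1]$ is within Kolmogorov distance $\eta$ of $N(0,1)$. Such a $\kappa_0$ exists because convergence of moment generating functions on $[-1,1]$ implies weak convergence, and the normal distribution function is continuous. By (S1), this applies to $v\cdot z$ for every unit $v$.

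Apply (S3) with $j=m$, $\lambda=1$ and $D=d+m$. Outside an event of probability $e^{-m}$,
$$\sum_k|v\cdot z_k|\le14m\qquad\text{for all unit }v.\tag{S5}$$

*Step 1: no slab is crowded.* Call $(v,a)$ *crowded* if $|v|=1$, $|a|\le a_0$, and at least $(1-\xi/2)\tau$ indices satisfy $|v\cdot z_k-a|\le\eta$. Take an $\eta$-net of the sphere, of size at most $2d(3/\eta)^{d-1}$, and an $\eta$-net of $[-a_0,a_0]$. Together they give at most $(C/\eta)^d$ pairs.

Let $(v',a')$ be the net pair nearest to a crowded pair. Under (S5), at most $\xi\tau/4$ indices have $|(v-v')\cdot z_k|>a_0\eta$. Hence at least $(1-3\xi/4)\tau$ indices satisfy $|v'\cdot z_k-a'|\le(a_0+2)\eta$.

For a fixed net pair, each index does so independently with probability at most $(a_0+4)\eta$. So, for small $\eta$, the probability that (S5) holds and a crowded pair exists is at most
$$(C/\eta)^d\,2^m\,\{(a_0+4)\eta\}^{(1-3\xi/4)\tau}\le C_1^m\,\eta^{\xi\rho m/4}.$$
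Here we used $d\le(1-\xi)\tau$, and $C_1$ depends only on $(\rho,\xi)$. Fix $\eta$ so that this bound is at most $e^{-m}$.

*Step 2: every ray is cut.* Suppose that (S5) holds and no pair is crowded. Given a unit $v$, let $a$ be the $j$th largest value of $v\cdot z_k$, where $j=\lceil\xi\tau/4\rceil$. At least $j$ values are at least $a$, and at least $m/2$ values are at most $a$. Thus (S5) gives $|a|\le a_0$.

Since $(v,a)$ is not crowded, at most $j-1+(1-\xi/2)\tau\le(1-\xi/4)\tau$ values exceed $a-\eta$. By (S2),
$$\sqrt{\mathrm{ESS}(rv)/\tau}\le\sqrt{1-\xi/4}+\frac{2e^{-r\eta}}{\rho\sqrt\xi}.$$
This is less than one for a suitable $r=r(\rho,\xi)$. Monotonicity along rays completes the proof. ∎

### A.3 Accuracy inside the Acceptance Region

The next proof treats bounded terms and a few large terms separately, as is done for sample covariance matrices (Adamczak et al., 2010). The new point is that the test itself controls the large terms.

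**Lemma S5** (Accuracy at accepted points). *Fix $r\ge1$ and let $D=d+\log(4/\delta)$. Suppose Assumption 1 holds with $R\ge\max(96r,\sqrt D)$. For every $m\ge1$, with probability at least $1-\delta$,*
$$\sup\{\mathrm{err}(u):u\in\mathcal A,\ |u|\le r\}\le C\sqrt{D/m},\qquad C=C(\rho,\kappa,r).$$

*Proof.* Note that $|\nabla\Lambda(u)|\le\kappa r$. If $m<D$, then (S4) with $j=m$ gives $\|\mathbf Z\|\le C\sqrt D$. Hence $\mathrm{err}(u)\le\|\mathbf Z\|/\sqrt{\rho m}+\kappa r\le C\sqrt{D/m}$.

Now assume $m\ge D$, and set
$$L=\log(em/D),\quad j=\lceil D/L\rceil,\quad\lambda=96r,\quad b=\kappa\lambda+12L/\lambda,\quad B=be^{rb}.$$
Then $B\le CLe^{L/8}$, so $BL^2\le C\sqrt{m/D}$.

*Step 1: large projections are rare.* Since $\log(emL/D)\le2L$, we have $H_j\le3jL$, and $H_{j-1}\le3D$ if $j\ge2$. Apply (S3) with $(j,\lambda)$, then (S4) with $j-1$, then (S3) with $(m,1)$. With probability at least $1-3\delta/4$, for all unit $v$,
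$$\#\{k:|v\cdot z_k|>b\}\le j-1,\qquad\max_{|J|\le j-1}\sum_{k\in J}(v\cdot z_k)^2\le CD,\qquad P_m|v\cdot z|\le C.\tag{S6}$$
The middle bound is trivial if $j=1$. Chernoff's bound also gives $\mathbb P(|v\cdot z|>b)\le2e^{-12L}\le D/m$.

*Step 2: the test controls the truncation error.* Let $|u|\le r$, and let $q(z)$ be either $1$ or $v\cdot z$ with $|v|=1$. Let $[q]$ be $q$ clipped to $[-b,b]$, and define
$$g_{u,q}(z)=e^{\min(u\cdot z,\,rb)}\,[q(z)],\qquad W(u)=P_me^{u\cdot z}.$$
The difference $e^{u\cdot z}q-g_{u,q}$ is at most $e^{u\cdot z}|q|$ in absolute value. It vanishes unless $u\cdot z>rb$ or $|q|>b$. By (S6), the indices where it is nonzero form a union $J$ of two sets of size at most $j-1\le D$. Therefore $\sum_{k\in J}q(z_k)^2\le CD$.

If $u\in\mathcal A$, then $(\sum_ke^{2u\cdot z_k})^{1/2}\le mW(u)/\sqrt{\rho m}$. Cauchy–Schwarz gives
$$P_m|e^{u\cdot z}q-g_{u,q}|\le CW(u)\sqrt{D/m}.\tag{S7}$$
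By (S1), $Pe^{4u\cdot z}$ and $P(v\cdot z)^8$ are bounded by constants. Cauchy–Schwarz and the tail bound in Step 1 then give
$$P|e^{u\cdot z}q-g_{u,q}|\le C\sqrt{D/m}.\tag{S8}$$

*Step 3: chaining.* We treat $q=v\cdot z$; the case $q=1$ is the same without the parameter $v$. Let $g,g'$ correspond to $(u,v),(u',v')$. Then $|g|\le B$, and
$$|g-g'|\le B\{|(u-u')\cdot z|+|(v-v')\cdot z|\},\tag{S9}$$
$$|g-g'|\le(e^{u\cdot z}+e^{u'\cdot z})\{|(u-u')\cdot z|\,|v\cdot z|+|(v-v')\cdot z|\}.$$
The last bound implies $\|g-g'\|_{L^2(P)}\le C(|u-u'|+|v-v'|)$.

For $0\le i\le K:=\lceil\log_2(m/D)\rceil$, take a $2^{-i}$-net of the parameter set, of log-cardinality at most $Cd(i+1)$. Link each point of net $i$ to its nearest point in net $i-1$, and link net $0$ to the zero function. Increments at level $i$ are bounded by $2B$ and have $L^2(P)$ norm at most $C2^{-i}$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$, the deviation $|P_m-P|$ of every increment at every level $i$ is at most
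$$C\{2^{-i}\sqrt{D(i+1)/m}+BD(i+1)/m\}.$$
By (S9) and (S6), passing from net $K$ to an arbitrary parameter costs at most $CB2^{-K}$. Summing over the levels gives
$$\sup_{u,q}|(P_m-P)g_{u,q}|\le C\sqrt{D/m}+CBL^2D/m\le C\sqrt{D/m}.\tag{S10}$$

*Step 4: normalization.* The function $e^{u\cdot z}\,v\cdot\{z-\nabla\Lambda(u)\}$ has mean zero under $P$. Applying (S7), (S8) and (S10) to both choices of $q$, and maximizing over $v$, gives
$$W(u)\,\mathrm{err}(u)\le C\{1+W(u)\}\sqrt{D/m}.$$
By Jensen's inequality and (S6), $W(u)\ge\exp\{P_m(u\cdot z)\}\ge c$. Dividing by $W(u)$ finishes the proof. ∎

**Proof of Theorem 1.** Part (b) combines Lemmas S3(ii) and S5. Part (c) combines Lemmas S4 and S5.

For (a), if the $z_k$ lie in an affine hyperplane, let $v$ be a unit normal to it. Otherwise let $v$ be the outer unit normal to a facet of their convex hull. In both cases at least $\min(d,m)\ge\rho m$ indices maximize $v\cdot z_k$. By Lemma S1, $tv\in\mathcal A$ for all $t\ge0$.

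Under Assumption 1, $v\cdot\nabla\Lambda(Rv)\ge R/\kappa$. Since $m\le D/\rho$, (S4) gives $\|\mathbf Z\|\le C\sqrt D$ with probability at least $1-\delta$. On that event every accepted estimate has norm at most $C\sqrt{D/(\rho m)}$, which gives the lower bound at $u=Rv$. ∎

**Proof of Corollary 1.** At most $nT+1$ entries are created. Given the past, the draws of a new entry are independent draws at its anchor. Apply Theorem 1 conditionally to each regular entry, with $\delta/\{2(nT+1)\}$ in place of $\delta$, and take a union bound. Every estimate used, fresh or reused, is evaluated at a point of that entry's acceptance region. ∎

**Proof of Proposition 1.** Let $v=z_1/|z_1|$. For $k\ge2$, the variables $X_k=v\cdot z_k$ are independent standard normals. Hence $U=\sum_{k\ge2}e^{rX_k}(1+|X_k|)$ has mean at most $Cm$. Since $|z_1|/\sqrt d\to1$ and $\log m\le r\sqrt d/2$, we have $Ue^{-r|z_1|}\to0$ in probability. Thus
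$$v\cdot\sum_kw_k(rv)z_k=(1+o_p(1))\sqrt d,$$
whereas $v\cdot\nabla\Lambda(rv)=r$. ∎

### A.4 The Escape Threshold

Let $\Delta$ be the probability simplex in $\mathbb R^m$. Let $w^*$ minimize $|\mathbf Z^\top w|$ over $\Delta$, and put $p^*=\mathbf Z^\top w^*$. Write $p_t=\nabla F(u_t)=\mathbf Z^\top w(u_t)$. The next lemma is a form of the dual monotonicity of Ji and Telgarsky (2021), and we include a short proof.

**Lemma S6** (Deterministic dynamics). *For arbitrary vectors $z_k$ and $\epsilon\max_k|z_k|^2\le1$, iteration (1) has these properties.*

*(i) $|p_t|$ is nonincreasing with limit $|p^*|$, and $|u_t|\ge\epsilon t|p^*|-|u_0|$.*

*(ii) If $u_0=0$ and $t$ is the first time that $|p_t|<|p^*|+\zeta$, then $|u_t|\le\{1+\log(m|w^*|^2)\}/\zeta$.*

*(iii) If $0$ is interior to the convex hull of the $z_k$, then $(u_t)$ is bounded.*

*Proof.* The Hessian of $F$ is a covariance matrix of the $z_k$, so $0\preceq\epsilon\nabla^2F\preceq I_d$. Hence $p_{t+1}=Q_tp_t$ for a symmetric matrix $0\preceq Q_t\preceq I_d$. This gives $|p_{t+1}|\le|p_t|$ and $p_{t+1}\cdot p_t\ge|p_{t+1}|^2$.

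Put $\tilde F(u)=F(u)-u\cdot p^*+\log|w^*|^2$. Two applications of Jensen's inequality give
$$F(u)\ge u\cdot p^*-\sum_kw_k^*\log w_k^*\ge u\cdot p^*-\log|w^*|^2,$$
so $\tilde F\ge0$. By convexity,
$$\tilde F(u_t)-\tilde F(u_{t+1})\ge\epsilon(p_{t+1}-p^*)\cdot p_t\ge\epsilon(|p_{t+1}|^2-|p^*||p_t|).\tag{S11}$$
Summing, and using $\epsilon|p_0|^2\le1$, we obtain
$$\sum_{s<t}\epsilon|p_s|\,(|p_s|-|p^*|)\le1+\tilde F(u_0).$$
Since $|p_s|\ge|p^*|$, this proves $|p_t|\downarrow|p^*|$. It also proves (ii), because $|u_t|\le\sum_{s<t}\epsilon|p_s|$ when $u_0=0$.

As $p^*$ is the projection of $0$ onto the hull, $p^*\cdot p_t\ge|p^*|^2$. This gives the lower bound on $|u_t|$ in (i). In case (iii), $p^*=0$ and $F$ is coercive, and $F(u_t)$ is nonincreasing by (S11). ∎

For a general model with a flat prior, apply Lemma S6 to $u=\theta-\psi$ and the vectors $S(y_k)-S(x)$. Let $\lambda_{\min}>0$ and $\lambda_{\max}$ be the extreme eigenvalues of their Gram matrix. Starting from $u_0=0$,
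$$\lambda_{\min}|w(u_t)|^2\le|p_t|^2\le|p_0|^2\le\lambda_{\max}/m.$$
Also $p^*\ne0$. This proves the claim at the end of Section 3.2.

We now use the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3) in the following form. Let $\mathbf Z$ be a standard Gaussian matrix, and let $g\in\mathbb R^m$ and $h\in\mathbb R^d$ be independent standard Gaussian vectors. For compact $\mathcal W\subset\Delta$, define
$$\Phi(\mathcal W)=\min_{w\in\mathcal W}|\mathbf Z^\top w|,\qquad\phi(\mathcal W)=\min_{w\in\mathcal W}(|h||w|-g\cdot w)_+.$$
Then $\mathbb P(\Phi<c)\le2\mathbb P(\phi\le c)$ for every $c$. If $\mathcal W$ is convex, also $\mathbb P(\Phi>c)\le2\mathbb P(\phi\ge c)$.

Stojnic (2013) derived Gardner's margin by Gaussian comparison. We also need the ESS of every nearly optimal weight vector. Write $s(w)=\sqrt m\,|w|\ge1$, so that $w$ has ESS equal to $m/s(w)^2$.

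**Lemma S7** (ESS of nearly optimal weights). *Let $d/m\to\gamma\ge1/2$. Let $b\ge0$ solve $M_2(b)=\gamma$, and put $\varrho=M_1(b)^2/M_2(b)$. Then $|p^*|\to b$ in probability. Moreover, for each $\eta>0$, with probability tending to one, every $w\in\Delta$ with $|\mathbf Z^\top w|\le|p^*|+\sqrt\gamma\,\eta^2/8$ satisfies $|1/s(w)-\sqrt\varrho|<\eta$.*

*Proof.* Put $f_k=(g_k+b)_+$, and let $e$ be the unit vector with all coordinates $m^{-1/2}$. By the law of large numbers, $|f|/\sqrt m$ and $|h|/\sqrt m$ tend to $\sqrt\gamma$, and $e\cdot f/|f|\to\sqrt\varrho$.

For $w\in\Delta$ we have $g\cdot w\le f\cdot w-b$ and $e\cdot w/|w|=1/s(w)$. Also
$$|f||w|-f\cdot w=\frac{|f||w|}2\left|\frac f{|f|}-\frac w{|w|}\right|^2.$$
Projecting the last difference onto $e$, we get
$$|h||w|-g\cdot w\ge b+s(w)\Big[\frac{\sqrt\gamma}2\Big\{\frac1{s(w)}-\sqrt\varrho\Big\}^2-o_p(1)\Big],\tag{S12}$$
where the $o_p(1)$ term does not depend on $w$.

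Treating $s(w)\le2/\sqrt\varrho$ and $s(w)>2/\sqrt\varrho$ separately, (S12) gives $\phi(\Delta)\ge b-o_p(1)$. At $w=f/\sum_kf_k$, the left side of (S12) equals
$$b+\frac{|f|(|h|-|f|)}{\sum_kf_k}=b+o_p(1).$$
Hence $|p^*|=\Phi(\Delta)\to b$.

On $\mathcal W=\{w\in\Delta:|1/s(w)-\sqrt\varrho|\ge\eta\}$, (S12) gives $\phi(\mathcal W)>b+\sqrt\gamma\,\eta^2/4$ with probability tending to one. Therefore $\Phi(\mathcal W)\ge b+\sqrt\gamma\,\eta^2/4$ with probability tending to one, which proves the second claim. ∎

**Proof of Theorem 2.** With probability tending to one, $\max_k|z_k|^2\le2d$, so Lemma S6 applies.

We have $M_1'(b)=\mathbb P(G>-b)$ and $M_2'=2M_1$. Cauchy–Schwarz gives $M_1^2<M_1'M_2$. Hence both $M_2$ and $M_1^2/M_2$ are strictly increasing. Their values at $0$ are $1/2$ and $1/\pi$.

(a) Suppose first that $\gamma<1/2$. By Wendel (1962), the origin fails to be interior to the hull with probability $2^{1-m}\sum_{i<d}\binom{m-1}i$, which tends to zero. By Lemma S6(iii), all trajectories are then bounded.

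If $1/2\le\gamma<\gamma_c(\rho)$, then $\varrho<\rho$. Apply Lemma S7 with $\eta=\sqrt\rho-\sqrt\varrho$. By Lemma S6(i), every trajectory eventually has ESS below $\rho m$.

(b) Here $b>0$ and $\varrho>\rho$. Take $\eta=\sqrt\varrho-\sqrt\rho$ and $\zeta=\sqrt\gamma\,\eta^2/8$. By Lemma S7, the open set
$$\mathcal E=\{u:|\nabla F(u)|<|p^*|+\zeta\}$$
lies in $\mathcal A$, and we have $m|w^*|^2\le1/\rho$ and $|p^*|\ge b/2$. By Lemma S6(i), a trajectory that starts in $\mathcal E$ stays there and diverges at linear speed. By Lemma S6(ii), $\mathcal E$ meets the open ball of radius $\{2+\log(1/\rho)\}/\zeta$ about the mode.

(c) Let $\mathcal W=\{w\in\Delta:s(w)\ge\rho^{-1/2}\}$, and write $s=s(w)$. The distance from $w$ to the uniform weight vector is $\sqrt{(s^2-1)/m}$. Therefore
$$|h||w|-g\cdot w\ge\sqrt\gamma\,s-\sqrt{s^2-1}-s\,o_p(1)=\sqrt\gamma+(s-1)\Big(\sqrt\gamma-\sqrt{\frac{s+1}{s-1}}\Big)-s\,o_p(1).$$
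On $\mathcal W$, we have $(s+1)/(s-1)\le(1+\sqrt\rho)/(1-\sqrt\rho)<\gamma$ and $s-1\ge(1-\sqrt\rho)s$. Hence, for some $c>0$, $\Phi(\mathcal W)\ge\sqrt\gamma+c$ with probability tending to one.

From $u_0=0$, Lemma S6(i) gives $|p_t|\le|p_0|=|P_mz|$, which tends to $\sqrt\gamma$. So $w(u_t)\notin\mathcal W$ for every $t$, and every iterate is accepted. Since $\gamma>1$, we have $b>0$, and the trajectory diverges at linear speed. ∎

### A.5 The Held-Out Test

**Proof of Theorem 3.** Take $r\ge1$ as in Lemma S3. There are $nT$ queries and at most $2nT+1$ validation batches. Number the batches in order of creation, and generate each from its own independent random seed.

Fix a batch number $l$. Consider a modified run, with the same randomness, in which batch $l$ is never inspected and always reports a pass. This run does not use seed $l$. Its queries to batch $l$ are therefore independent of the draws in that batch, given the anchor. By Lemma S3(i), the probability that the anchor is regular and that one of these queries has $|u|\ge r$ and $\mathrm{ESS}'\ge\rho m'$ is at most $2nTe^{-cm'}$.

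The real and modified runs agree until batch $l$ first fails, at which point the real run discards it. Hence every query passed by batch $l$ in the real run is also a query of the modified run. A union bound over $l$ shows that all scores computed from regular anchors have $|u|<r$, except with probability
$$2nT(2nT+1)e^{-cm'}\le\delta/2.$$

Finally, apply Lemma S5 to each of the at most $nT+1$ entries with a regular anchor, conditionally on the past and with failure probability $\delta/\{2(nT+1)\}$. Every estimate used has $u\in\mathcal A$ and $|u|\le r$, so its error is at most $C\sqrt{D_*/m}$. ∎

## References

Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 23.

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 32.

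Banerjee, S., Balasubramanian, K., and Ghosal, P. (2025). Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Elvira, V., Martino, L., and Robert, C. (2022). Rethinking the effective sample size. *Int. Stat. Rev.*, 90.

Gardner, E. (1988). The space of interactions in neural network models. *J. Phys. A*, 21.

Geyer, C. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *J. R. Stat. Soc. B*, 56.

Geyer, C. and Thompson, E. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*, 54.

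Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.

Habeck, M., Rudolf, D., and Sprungk, B. (2020). Stability of doubly-intractable distributions. arXiv:2004.07310.

Hummel, R., Hunter, D., and Handcock, M. (2012). Improving simulation-based algorithms for fitting ERGMs. *J. Comput. Graph. Statist.*, 21.

Ji, Z. and Telgarsky, M. (2021). Characterizing the implicit bias via a primal-dual analysis. *ALT*.

Lee, H., Kim, S., Kang, B., and Park, J. (2024). A Stein gradient descent approach for doubly intractable distributions. arXiv:2410.21021.

Liu, Q. and Wang, D. (2016). Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*.

Liu, Z., Ghosh, S., Lu, Y., and Nowicki, T. (2026). Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

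Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.*, 19.

Stojnic, M. (2013). Another look at the Gardner problem. arXiv preprint.

Tan, L. and Friel, N. (2020). Bayesian variational inference for exponential random graph models. *J. Comput. Graph. Statist.*, 29.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wendel, J. (1962). A problem in geometric probability. *Math. Scand.*, 11.

Zimmermann, H., Naesseth, C., and van de Meent, J.-W. (2024). VISA: variational inference with sequential sample-average approximations. arXiv:2403.09429.
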